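# Counting Quadrangles, Bicliques and Cliques under Edge Local Differential Privacy in Two Rounds with Near-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subgraph counting under pure edge local differential privacy (edge-LDP), for a fixed privacy budget and a public bound $d$ on the maximum degree. The two-round algorithm QuaTR of Guo, Zhou, Li and Luo counts quadrangles with mean squared error (MSE) $O(nd^5+n^2d^3)$. Chen and Peng reach the optimal squared error $nd^4$, up to logarithmic factors, in four rounds. For a general pattern with $\ell$ edges they use up to $\ell+2$ rounds.

We give an unbiased two-round algorithm, *SubTR*, whose MSE for quadrangles is $O(nd^4\log^5 n)$. More generally, its MSE is $O(nd^{2k-4}\log^{3\ell}n)$ for a class of connected $k$-vertex patterns. The class contains all cliques, all bicliques and all connected patterns on at most four vertices. For $d\ge 2k$, further rounds can improve only the logarithmic factor, while one round has MSE $\Omega(nd^{2k-3})$ unless the pattern is a star. Users run in polynomial time, but the data collector performs one exponential-time search.

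## 1 Introduction

**Background.** Under edge-LDP, each node of a graph is a user who knows only its own adjacency list and randomizes everything it sends. Interaction makes subgraph counts much more accurate, but every extra round requires all users to return and answer a new query. The interactive algorithms of Guo et al. [1] use two rounds. We ask how accurate two rounds can be.

**Existing Solutions and Their Limitations.** QuaTR [1, Theorem 14] has MSE $O(nd^5+n^2d^3)$. Chen and Peng [2] give two algorithms for a connected pattern with $k$ vertices and $\ell$ edges.

- LNC takes two rounds and has MSE $O(n^{2k-3})$. This is optimal when $d=\Theta(n)$.
- PC has additive error $O(\sqrt n\,d^{k-2}\log^{3\ell-2}n)$ with probability $2/3$, which they prove optimal up to logarithms. It takes $\ell+2$ rounds in general and fewer for some patterns: three for triangles and four for quadrangles.

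For quadrangles with $d=\sqrt n$, these two-round bounds are at best $n^{7/2}$, while the optimum is about $n^3$.

**Our Intuition.** Following [2], we write the adjacency matrix as $A=W+R$ with $W$ public. PC needs two rounds of queries to learn its first public matrix. We extract a single *reference graph* $W$ from the noisy adjacency matrix of the first round. Its guarantee is that two factors $R$ in a weighted subgraph count cause cancellation (Theorem 1).

We then expand the count in $R$. Terms whose $R$-edges share a vertex can be evaluated by users directly. Terms with two disjoint $R$-edges are handled by thresholding. For every other term, we choose an estimator whose largest noise coefficients still contain two factors $R$.

**Our Contribution.** The pattern and $\varepsilon$ are fixed throughout, and $d$ is public.

- **Quadrangles.** SubTR has MSE $O(nd^4\log^5n)$ in two rounds. This improves the bound of QuaTR by a factor $\Omega(\sqrt n/\log^5 n)$ at every degree, and it halves the number of rounds of PC.
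- **Other patterns.** Two rounds give MSE $O(nd^{2k-4}\log^{3\ell}n)$ for every *admissible* pattern (Definition 2, Theorem 6). This covers cliques and bicliques of any fixed size, and all but two connected patterns on at most five vertices.
- **The number of rounds is minimal.** For admissible patterns other than stars, one round cannot reach this error when $d/\log^{3\ell}n\to\infty$ (Theorem 7).

These gains concern accuracy and rounds. The earlier algorithms run in polynomial time, whereas our search for $W$ takes exponential time.

## 2 Related Work

**Non-private Subgraph Counting.** We use the classical reduction from subgraph counts to homomorphism counts [8]. Our sketches are CountSketches [9]. Their signs are chosen so that only consistent terms survive in expectation, an idea used for counting subgraphs in streams [10].

**Private Subgraph Counting.** Imola et al. [3] introduced the two-round scheme in which users complete subgraphs with noisy edges. Guo et al. [1] expressed it through powers of the noisy adjacency matrix and extended it to quadrangles. One-round lower bounds for triangles and cliques appear in [4, 5]. Odd cycles and trees are treated in [6, 7].

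The closest work is [2]. From it we take the idea of predicting with a public matrix and privately correcting the prediction. It also uses quotient patterns, signed hashing and block decompositions. The new ingredients here are the one-round reference graph, the cancellation bound, and the choice of an estimator for each term.

**Estimation Tools.** Noisy sparse sketches are studied in [11, 12]. The reference graph is a minimum-distance estimate in the spirit of Yatracos [13]. Its tests combine random hyperplanes [14] with soft thresholding [15].

## 3 Preliminaries

### 3.1 Notations

The input is a simple graph $G$ on $[n]$, $n\ge2$, with adjacency matrix $A$. User $u$ holds the row $\mathbf a_u$. The public degree bound satisfies $1\le d<n$, and $D=2d$. We speak of *nodes* of $G$ and *vertices* of a pattern. The number of copies of a pattern $H$, not necessarily induced, is $f^H(G)$. Implicit constants depend only on $H$ and $\varepsilon$, and logarithms are natural.

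The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ are entrywise, and $\|\cdot\|$ is the operator norm. Put $\mathrm{soft}(x,\eta)=\mathrm{sign}(x)\max\{|x|-\eta,0\}$. If $|\hat x-x|\le\eta$, then

$$|\mathrm{soft}(\hat x,\eta)|\le|x|,\qquad |\mathrm{soft}(\hat x,\eta)-x|\le\min\{|x|,2\eta\}.\tag{1}$$

Let $J$ be a pattern with a matrix $M_e$ on each edge and a weight $\omega_v:[n]\to[-1,1]$ on each vertex. Edges have a fixed, arbitrary orientation. For a set $P$ of *pinned* vertices and a map $\psi:P\to[n]$, define

$$t_J^P(\psi)=\sum_{\varphi:V(J)\to[n],\ \varphi|_P=\psi}\ \prod_v\omega_v(\varphi(v))\prod_{e=vw}M_e(\varphi(v),\varphi(w)).$$

With $P=\emptyset$ this is the *weighted count* of $J$. Pinning $p$ and $q$ gives an $n\times n$ matrix $t_J^{p,q}$, which we take to be diagonal if $p=q$.

**Proposition 1.** *Let $J$ have $j$ vertices. Suppose that each $M_e$ has entries in $[-1,1]$ and at most $D$ nonzero entries in each row and column.*

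1. *If every component of $J$ meets $P$, then $t_J^P(\psi)$ has at most $D^{j-|P|}$ nonzero terms.*
2. *If $J$ is connected and $P\neq\emptyset$, then $\|t_J^P\|_1\le nD^{j-1}$ and $\|t_J^P\|_2^2\le nD^{2j-1-|P|}$.*
3. *If $J$ is connected, then $\|t_J^{p,q}\|\le D^{j-1}$.*

All proofs are in Appendix A.

### 3.2 Local Differential Privacy on Graphs

**Definition 1** ($\varepsilon$-edge LDP; see [1, 3]). *An algorithm provides $\varepsilon$-edge LDP if, along every transcript, flipping one bit of a user's list changes the likelihood of that user's answers by a factor of at most $e^\varepsilon$.*

Public randomness is allowed. We use sequential composition and the Laplace mechanism [16].

A *noisy matrix* is obtained when every user applies randomized response with budget $\varepsilon_1$ to all $n$ bits and the collector removes the bias. This is the noisy adjacency matrix of [1] without symmetrization. It has the form $\hat A=A+X$. The entries of $X$ are independent and centered, and each lies in an interval of length $\sigma=(e^{\varepsilon_1}+1)/(e^{\varepsilon_1}-1)$. For fixed $\Phi$, Hoeffding's inequality gives

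$$\Pr\big[|\langle\Phi,X\rangle|>s\|\Phi\|_2\big]\le2e^{-2s^2/\sigma^2}.\tag{2}$$

### 3.3 Patterns and Utility Metric

**Definition 2.** *A vertex $o$ of a pattern is a **center** if every edge contains $o$ or a neighbor of $o$. A connected pattern with at least one edge is **admissible** if it has a center, and either it is a tree or each of its bridges ends at a leaf.*

The following patterns are admissible:

- connected complete multipartite graphs, including quadrangles, bicliques and cliques;
- graphs with a vertex adjacent to all other vertices;
- connected graphs on two to five vertices, except the 5-cycle and the triangle with a pendant path of two edges.

Utility is measured by the MSE $\mathbb E[(\hat f-f^H(G))^2]$. **Accuracy statements assume that $G$ has maximum degree at most $d$. Privacy holds for all graphs.**

## 4 Reference Graph

### 4.1 Definition and Properties

**Definition 3.** *A **reference graph** is a simple graph on $[n]$ with maximum degree at most $d$, identified with its adjacency matrix $W$. Put $R=A-W$. Let $\rho$ be the largest operator norm of a submatrix of $R$ with at most $D$ rows and at most $D$ columns. The **defect** of $W$ is*

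$$\gamma=\frac{\rho^2}{D^2}+\frac{\operatorname{tr}R^4}{nD^3}.$$

Both $W$ and $R$ satisfy the hypothesis of Proposition 1. Since $\|R\|\le D$ and $\|R\|_2^2\le nD$, we always have $\gamma\le2$. The next theorem improves Proposition 1(2) by the factor $\gamma$.

**Theorem 1.** *Let $J$ be a connected pattern on $j$ vertices, and let $p\ne q$ be vertices such that every bridge of $J$ separates $p$ from $q$. Suppose that every edge carries $W$ or $R$, and that at least two edges carry $R$. Then*

$$\|t_J^{p,q}\|_2^2\le\gamma\, nD^{2j-3}.$$

### 4.2 Generating the Reference Graph

For an integer $g\ge 1$, put $\eta_g=\pi\sqrt{2\log n/g}$. Let $\mathcal T_g$ be the finite set of matrices of the form

$$\Phi_{xy}=\nu_x\nu_y\,\mathrm{soft}\big(\cos(\pi\,\delta(c_x,c_y)),\eta_g\big).$$

Here each $\nu_x\in[0,1]$ is a multiple of $n^{-2}$, each $c_x$ lies in $\{0,1\}^g$, and $\delta$ is Hamming distance divided by $g$.

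> **Algorithm 1** Reference
>
> **Input:** A noisy matrix $\hat A$ and the bound $d$.
>
> **Output:** The first reference graph $W$, in a fixed order, that passes both tests below. If none passes, output $W=0$.
>
> 1. $|\langle\hat A-W,\Phi\rangle|\le\sigma\sqrt{ng}\,\|\Phi\|_2$ for all $10\log n\le g\le\lceil20D^2\log n\rceil$ and all $\Phi\in\mathcal T_g$.
> 2. Every submatrix of $\hat A-W$ with at most $D$ rows and at most $D$ columns has operator norm at most $3\sigma\sqrt{D\log(9n+9)}$.

**Theorem 2.** *The output of Algorithm 1 satisfies $\mathbb E[\gamma]=O(\log^2n/d)$.*

## 5 Subgraph Counting

Each estimator in this section is a public number plus a sum of *shares*. The share of user $u$ depends only on $\mathbf a_u$ and on public first-round data. Section 6 releases the shares privately.

### 5.1 Reduction to Cores

Let $H$ be connected, with a center and at least one edge. A *quotient* of $H$ is obtained by partitioning its vertices into independent sets, contracting each set, and merging parallel edges. By Möbius inversion [8, Chapter 5], $f^H(G)$ is a fixed linear combination of the homomorphism counts $\hom(H',G)$ of the quotients $H'$. Every quotient is connected and has a center. Every quotient other than $H$ has fewer vertices than $H$.

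Fix a quotient $H'$ with $k'$ vertices. If a leaf is a center, so is its neighbor. We can therefore choose a center $o$ that is not a leaf, unless $H'$ is a single edge. The *core* $C$ is obtained by deleting all leaves other than $o$. Let $s$ be the number of deleted leaves, and put $k_0=k'-s$.

For each deleted leaf $z$, user $u$ publishes an independent noisy degree $\hat d^z_u=\|\mathbf a_u\|_1+\mathrm{Lap}(1/\varepsilon_1)$. Put $\Theta=\max\{1,\max_{z,u}|\hat d_u^z|\}$. Give each core vertex $v$ the weight

$$\omega_v(u)=\prod_{z\text{ a deleted leaf at }v}\hat d_u^z/\Theta .$$

Let $t(C)$ be the weighted count of $C$ with $A$ on every edge.

**Proposition 2.** *$\Theta^st(C)$ is an unbiased estimate of $\hom(H',G)$ with variance $O(nd^{2k'-4})$.*

If $k_0=1$, then $t(C)$ is public, so assume $k_0\ge2$. Call a core vertex *outer* if it is neither $o$ nor a neighbor of $o$. Outer vertices have weight $1$ and degree at least two, and all their neighbors are adjacent to $o$. The core of a tree is a star centered at $o$. The core of any other admissible pattern has no bridge.

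For the rest of this section, condition on the weights and on $W$. For $F\subseteq E(C)$, let $t_F$ be the weighted count with $R$ on $F$ and $W$ on the other edges. Then

$$t(C)=\sum_{F\subseteq E(C)}t_F.$$

### 5.2 Plain Estimator

For every core edge $e$, the first round supplies an independent noisy matrix $\hat A^e$. Put $\hat R^e=\hat A^e-W=R+X^e$.

Call $F$ *plain with root $v$* if the edges outside $F$, together with the edges at $v$, form a connected spanning subgraph of $C$. The *plain estimator* replaces $R$ by $\hat R^e$ on every $e\in F$ that does not contain $v$. The share of user $u$ consists of the terms with $\varphi(v)=u$. If $v$ lies on every edge of $F$, this estimator is exact.

### 5.3 Threshold Estimator

Let $C$ have no bridge, and let $F=\{e,f\}$ consist of two disjoint edges, with $e=pq$. Write $T(M)$ for the matrix $t_{C-e}^{p,q}$ with $M$ on $f$ and $W$ elsewhere. Thus $t_F=\langle T(R),R\rangle$. From one more independent noisy matrix $\hat A'$, the collector computes, entry by entry,

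$$K=\mathrm{soft}\big(T(\hat A'-W),\theta\big),\qquad\theta=\sigma D^{k_0-3}\sqrt{2\log n}.$$

The *threshold estimator* is

$$\langle T(R),\hat R^e\rangle-\langle K,\hat R^e\rangle+\langle K,R\rangle.$$

The first term is the plain estimator rooted at an end of $f$. The second is public. The third splits into shares by rows.

### 5.4 Sketch Estimator

Put $m=d^2$. For each outer vertex $w$, of degree $r$, draw the following public objects independently:

- a uniformly random map $h:[n]\to[m]$;
- for each node $y$, signs $\zeta_y^1,\dots,\zeta_y^r\in\{\pm1\}$, uniform subject to having product $1$.

For each $a\in[r]$, user $u$ publishes in the first round the vector $\big(\sum_{y:h(y)=\beta}\zeta^a_yA_{uy}+Z^a_{u\beta}\big)_{\beta\in[m]}$. The $Z^a_{u\beta}$ are independent $\mathrm{Lap}(1/\varepsilon_1)$ variables. By subtracting the same sketch of $W$, the collector obtains

$$Y^a_{u\beta}=\sum_{y:h(y)=\beta}\zeta^a_yR_{uy}+Z^a_{u\beta},\qquad S_w(x_1,\dots,x_r)=\sum_{\beta=1}^m\prod_{a=1}^rY^a_{x_a\beta}.$$

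Call $w$ *closed* if all its edges lie in $F$. The *sketch estimator* has root $o$ and makes two replacements in $t_F$.

1. For each closed $w$, whose neighbors have images $x_1,\dots,x_r$, it replaces $\sum_y\prod_aR_{x_ay}$ by $S_w(x_1,\dots,x_r)$.
2. On each remaining edge $e\in F$ that does not contain $o$, it replaces $R$ by $\hat R^e$.

The share of user $u$ consists of the terms with $\varphi(o)=u$.

### 5.5 Combining the Estimators

The *basic estimator* of $t(C)$ is the sketch estimator with $W=0$ and $F=E(C)$.

**Theorem 3.** *The basic estimator is unbiased and has variance $O(nd^{2k_0-3})$. It is exact if $C$ is a star centered at $o$.*

For a core without bridges, the *refined estimator* adds up one estimate for each $t_F$, chosen as follows.

| Edge set $F$ | Estimator |
|---|---|
| At most two edges, all containing one vertex $v$ | Plain with root $v$ (exact) |
| Two disjoint edges | Threshold |
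| At least three edges, plain | Plain |
| At least three edges, not plain | Sketch |

**Theorem 4.** *If $C$ has no bridge, the refined estimator of $t(C)$ is unbiased and has variance*

$$O\big(\gamma\,nd^{2k_0-3}+nd^{2k_0-4}\sqrt{\log n}\big).$$

For example, the expansion for the quadrangle is

$$\operatorname{tr}A^4=\operatorname{tr}W^4+4\operatorname{tr}W^3R+4\operatorname{tr}W^2R^2+2\operatorname{tr}WRWR+4\operatorname{tr}WR^3+\operatorname{tr}R^4.$$

The first three terms are evaluated exactly. The last three use the threshold, plain and sketch estimators, in that order.

## 6 Second Round's Randomizer

Let $\mathrm{cut}_u(\mathbf a)$ set position $u$ of a list to zero and then keep only its first $d$ ones. This changes nothing on graphs of maximum degree at most $d$. We calibrate the final noise to the observed first-round data, which avoids any bias from clamping.

> **Algorithm 2** SubTR
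>
> **Input:** An admissible pattern $H$, the bound $d$, and $\varepsilon$.
>
> **First round:**
>
> 1. Each user sends its row of the noisy matrix for Algorithm 1, and the reports of Section 5 for every quotient. There are $L=L(H)$ reports, each with budget $\varepsilon_1=\varepsilon/(2L)$.
> 2. The collector computes $W$ and publishes it together with the reports.
>
> **Second round:**
>
> 3. Use the refined estimator for the core of $H$ if $H$ is not a tree. Use the basic estimator for every other core with at least two vertices.
> 4. Combine these estimators as in Section 5.1, with the factors $\Theta^s$. The result has the form $c+\sum_uU_u(\mathbf a_u)$, where $c$ and the functions $U_u$ are public.
> 5. User $u$ sends $U_u(\mathrm{cut}_u(\mathbf a_u))+\mathrm{Lap}(2\Delta/\varepsilon)$, where $\Delta$ is the public sensitivity bound (7) of Appendix A.7.
> 6. The collector returns $c$ plus the sum of the answers.

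**Theorem 5.** *SubTR provides $\varepsilon$-edge LDP on all graphs.*

**Theorem 6 (main theorem).** *Fix $\varepsilon>0$ and an admissible pattern $H$ with $k$ vertices and $\ell$ edges. On every graph of maximum degree at most $d$, the two-round algorithm SubTR is unbiased for $f^H(G)$, and*

$$\mathrm{MSE}=O\big(nd^{2k-4}\log^{3\ell}n\big).$$

*For the quadrangle, $\mathrm{MSE}=O(nd^4\log^5n)$.*

## 7 Theoretical Analysis

### 7.1 Lower Bounds

The rate in part 1 below is due to Chen and Peng [2]. Part 2 adapts the mix-and-match argument of Eden et al. [4]. We include short proofs in the MSE form needed here.

**Theorem 7.** *Fix $\varepsilon>0$ and a connected pattern $H$ with $k\ge2$ vertices, and let $2k\le d<n$. Over graphs of maximum degree at most $d$, an $\varepsilon$-edge LDP algorithm has worst-case MSE*

1. *$\Omega(nd^{2k-4})$, for any number of rounds;*
2. *$\Omega(nd^{2k-3})$, if it has one round and $H$ is not a star.*

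### 7.2 Theoretical Comparison

| Pattern | Algorithm | Rounds | Squared error | Collector's time |
|---|---|---|---|---|
| Quadrangle | QuaTR [1] | 2 | $O(nd^5+n^2d^3)$ | polynomial |
| Quadrangle | LNC [2] | 2 | $O(n^5)$ | polynomial |
| Quadrangle | PC [2] | 4 | $O(nd^4\log^{20}n)$ | polynomial |
| Quadrangle | **SubTR** | **2** | $O(nd^4\log^5n)$ | exponential |
| Connected | LNC [2] | 2 | $O(n^{2k-3})$ | polynomial |
| Connected | PC [2] | $\le\ell+2$ | $O(nd^{2k-4}\log^{6\ell-4}n)$ | polynomial |
| Admissible | **SubTR** | **2** | $O(nd^{2k-4}\log^{3\ell}n)$ | exponential |

The bounds for PC hold with probability $2/3$, and the other entries are MSE bounds. In [2], privacy is defined for the joint transcript. Definition 1 implies that notion with budget $2\varepsilon$, which does not affect the comparison. Algorithm 1 is the only step of SubTR that takes more than polynomial time.

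## 8 Conclusion

For admissible patterns, fixed $\varepsilon$ and a public degree bound, two rounds achieve the best error available with unlimited interaction, up to logarithmic factors. We do not know whether this can be done with a polynomial-time collector, or whether the logarithmic factors can be removed. The smallest connected patterns that our method leaves out are the 5-cycle and the triangle with a pendant path of two edges.

## References

[1] J. Guo, Y. Zhou, C. Li, G. Luo. Subgraph counting under edge local differential privacy based on noisy adjacency matrix. arXiv:2507.06508, 2025.

[2] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[3] J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security, 2021.

[4] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263, 2023.

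[5] V. Suppakitpaisarn, D. Ponnoprat, N. Hirankarn, Q. Hillebrand. Counting graphlets of size k under local differential privacy. AISTATS, 2025.

[6] Q. Hillebrand, V. Suppakitpaisarn, T. Shibuya. Cycle counting under local differential privacy for degeneracy-bounded graphs. arXiv:2409.16688, 2024.

[7] Y. Hu, K. Wang, W. Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671, 2026.

[8] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[9] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[10] D. M. Kane, K. Mehlhorn, T. Sauerwald, H. Sun. Counting arbitrary subgraphs in data streams. ICALP, 2012.

[11] N. M. Stausholm. Improved differentially private Euclidean distance approximation. arXiv:2203.11561.

[12] R. Pagh, M. Thorup. Improved utility analysis of private CountSketch. arXiv:2205.08397, 2022.

[13] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 1985.

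[14] M. X. Goemans, D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM* 42, 1995.

[15] D. L. Donoho, I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 1994.

[16] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

## A Proof of Statements

### A.1 Proof of Proposition 1

Grow a spanning forest from $P$. In a nonzero term, each new vertex has at most $D$ possible images. This proves part 1.

If $J$ is connected, pinning a single vertex shows that there are at most $nD^{j-1}$ nonzero terms in total. This gives the $\ell_1$ bound. Multiplying it by the entrywise bound $D^{j-|P|}$ gives the $\ell_2$ bound.

Finally, all absolute row sums and column sums of $t_J^{p,q}$ are at most $D^{j-1}$, which proves part 3. ∎

### A.2 Proof of Theorem 1

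Let $\Gamma$ be the union of $G$ and the reference graph. Its maximum degree is at most $D$. A *$\Gamma$-map* is a homomorphism into $\Gamma$, and Proposition 1 bounds the number of such maps.

**Step 1: one block.** Let $B$ be a 2-connected pattern with $b\ge3$ vertices whose edge $vw$ carries $R$. We claim that

$$\|t_B^P\|_2^2\le\rho^2nD^{2b-3-|P|}\quad\text{if }P\ne\emptyset\text{ and }w\notin P,\tag{3}$$

$$\|t_B^{v,w}\|\le\rho D^{b-2}.\tag{4}$$

Let $\varphi$ range over the $\Gamma$-maps of $B-v-w$. Let $N_\varphi$ be the set of images of $v$ that extend $\varphi$ to a $\Gamma$-map of $B-w$. Define $N'_\varphi$ in the same way for $w$ and $B-v$. Both sets have at most $D$ elements, because $v$ and $w$ each have a neighbor in $B-v-w$.

Let $y_\varphi(x)$ be the product of $\omega_v(x)$ and the entries on the edges from $v$ to $B-v-w$, when $v$ is sent to $x$. Define $z_\varphi$ likewise for $w$. These vectors have entries in $[-1,1]$ and are supported on $N_\varphi$ and $N'_\varphi$, respectively.

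For (3), sum over the image of $w$ first. Since $B-w$ is connected, $t_B^P(\psi)$ becomes a sum of at most $D^{b-1-|P|}$ terms. Each has absolute value at most $|(Rz_\varphi)_x|$ for a pair $(\varphi,x)$ with $x\in N_\varphi$, and each such pair belongs to one $\psi$. By Cauchy–Schwarz,

$$\|t_B^P\|_2^2\le D^{b-1-|P|}\sum_\varphi\sum_{x\in N_\varphi}(Rz_\varphi)_x^2\le D^{b-1-|P|}\rho^2\sum_\varphi|N'_\varphi|.$$

The last sum counts the $\Gamma$-maps of the connected pattern $B-v$, so it is at most $nD^{b-2}$. This proves (3).

For (4), take unit vectors $\alpha,\alpha'$, and write $\circ$ for the entrywise product. Then

$$|\alpha^Tt_B^{v,w}\alpha'|\le\rho\sum_\varphi\|\alpha\circ y_\varphi\|_2\,\|\alpha'\circ z_\varphi\|_2.$$

Each node lies in $N_\varphi$ for at most $D^{b-2}$ maps $\varphi$, since $B-w$ is connected. Hence $\sum_\varphi\|\alpha\circ y_\varphi\|_2^2\le D^{b-2}$. The same holds for $\alpha'\circ z_\varphi$, and Cauchy–Schwarz gives (4).

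Both bounds remain true if connected pieces are attached at single vertices of $B$, with $b$ now the total number of vertices. Indeed, summing out a piece with $i$ new vertices multiplies one vertex weight by a function bounded by $D^i$.

**Step 2: some $R$-edge $f\ne pq$ is not a bridge.** Let $B$ be the block containing $f$. Deleting the edges of $B$ splits $J$ into connected pieces, one at each vertex of $B$. Let $p'$ and $q'$ be the vertices of $B$ whose pieces contain $p$ and $q$. Let $B^+$ consist of $B$ and all the other pieces, and let $b$ be its number of vertices. In the factorizations below, each vertex weight is assigned to one factor. We show that $\|t_J^{p,q}\|_2^2\le\rho^2nD^{2j-5}$, which suffices.

Suppose first that $p'=q'$. The piece at $p'$ has $j'=j-b+1$ vertices. It has at most $D^{j'-2}$ $\Gamma$-maps with $p,q$ pinned, and at most $D^{j'-1}$ with $p'$ pinned. Some end of $f$ differs from $p'$. Cauchy–Schwarz and (3) therefore give

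$$\|t_J^{p,q}\|_2^2\le D^{2j'-3}\|t_{B^+}^{\{p'\}}\|_2^2\le\rho^2nD^{2j-5}.$$

Suppose next that $p'\ne q'$. Then $t_J^{p,q}=M_1\,t_{B^+}^{p',q'}M_2$, where $M_1$ and $M_2$ come from the pieces at $p'$ and $q'$. Their vertex counts satisfy $j_1+j_2+b=j+2$, and $\|M_i\|\le D^{j_i-1}$.

- If $f\ne p'q'$, an end of $f$ lies outside $\{p',q'\}$. By (3), the middle factor has squared $\ell_2$ norm at most $\rho^2nD^{2b-5}$. Multiplying by $\|M_1\|^2\|M_2\|^2$ gives the bound.
- If $f=p'q'$, we may assume $p\ne p'$, because $f\ne pq$. Then $\|M_1\|_2^2\le nD^{2j_1-3}$. Use (4) for the middle factor and the operator norm for $M_2$. The product is again at most $\rho^2nD^{2j-5}$.

**Step 3: every $R$-edge other than $pq$ is a bridge.** There is at least one such bridge. It separates $p$ from $q$, so $pq$ is not an edge of $J$. Hence at least two bridges carry $R$, and both separate $p$ from $q$. Deleting them leaves three pieces, with $j_1+j_2+j_3=j$ vertices, and

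$$t_J^{p,q}=M_1RM_2RM_3,\qquad\|M_i\|\le D^{j_i-1}.$$

Hölder's inequality for Schatten norms gives $\|t_J^{p,q}\|_2^2\le D^{2j-6}\operatorname{tr}R^4\le\gamma nD^{2j-3}$. ∎

### A.3 Proof of Theorem 2

**The true graph passes with probability $1-O(1/n)$.** For $g\ge10\log n$ we have $|\mathcal T_g|\le(n^2+1)^n2^{ng}\le e^{ng}$. By (2), the choice $W=A$ fails test 1 with probability at most $\sum_{g\ge1}2e^{-ng}=O(1/n)$.

For test 2, there are at most $(n+1)^{2D}$ submatrices. The norm of each is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^D$. By (2), the failure probability is at most $2(9n+9)^{2D-4.5D}=O(1/n)$.

Assume that $A$ passes. Then the output $W$ passes too. By the triangle inequality, $\rho^2=O(d\log n)$, and every test matrix satisfies

$$|\langle R,\Phi\rangle|\le2\sigma\sqrt{ng}\,\|\Phi\|_2.\tag{5}$$

**The residual has few large eigenvalues.** Suppose that $R$ has $r\ge1$ eigenvalues of the same sign and of absolute value at least $\lambda\ge8$. Note that $\lambda\le D$. Let $\Pi$ be the projection onto $r$ corresponding orthonormal eigenvectors, so that $|\langle R,\Pi\rangle|\ge r\lambda$. Write $\Pi_{xy}=\langle u_x,u_y\rangle$, where $\|u_x\|_2\le1$ and $\sum_x\|u_x\|_2^2=r$. Let $\vartheta_{xy}$ be the angle between $u_x$ and $u_y$, giving zero vectors an arbitrary direction.

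Take $g=\lceil128\pi^2(D/\lambda)^2\log n\rceil$. This lies in the range of test 1, and $\eta_g\le\lambda/(8D)$.

A random hyperplane through the origin separates two directions with probability equal to their angle divided by $\pi$ [14]. Draw $g$ independent hyperplanes, and let $c_x$ record on which side of each the direction of $u_x$ lies. By Hoeffding's inequality, $|\pi\delta(c_x,c_y)-\vartheta_{xy}|>\eta_g$ has probability at most $2n^{-4}$. Hence some choice of hyperplanes satisfies

$$|\cos(\pi\delta(c_x,c_y))-\cos\vartheta_{xy}|\le\eta_g\quad\text{for all }x,y.$$

Round $\|u_x\|_2$ down to a multiple $\nu_x$ of $n^{-2}$. By (1), the resulting $\Phi\in\mathcal T_g$ satisfies

$$|\Phi_{xy}|\le|\Pi_{xy}|,\qquad|\Phi_{xy}-\Pi_{xy}|\le2\eta_g\|u_x\|_2\|u_y\|_2+2n^{-2}.$$

The first inequality gives $\|\Phi\|_2^2\le r$. The matrix $(|R_{xy}|)$ has operator norm at most $D$, so the second gives

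$$|\langle R,\Phi-\Pi\rangle|\le2\eta_gDr+2\le r\lambda/2.$$

Together with (5), this yields $r\lambda/2\le2\sigma\sqrt{ngr}$. Therefore $\lambda^4=O(nd^2\log n/r)$.

Apply this to the $r$-th largest eigenvalue of $R$ and of $-R$, and sum over $r$. Eigenvalues of absolute value below $8$ contribute $O(n)$. We obtain $\operatorname{tr}R^4=O(nd^2\log^2n)$, so $\gamma=O(\log^2n/d)$.

The event that $A$ fails a test adds only $O(1/n)$ to $\mathbb E[\gamma]$, since $\gamma\le2$. ∎

### A.4 Proof of Proposition 2

Expand each noisy degree as the true degree plus its noise. The term without noise is $\hom(H',G)$. Every other term selects a nonempty set $N$ of leaves. If $P$ is the set of their neighbors, the term equals $\sum_\psi t^P_{H'-N}(\psi)\,\xi(\psi)$. Here all edges carry $A$, all weights are $1$, and $\xi(\psi)$ is a product of independent Laplace variables, one for each leaf in $N$.

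The $\xi(\psi)$ are centered and pairwise uncorrelated. By Proposition 1, the term has second moment $O(nD^{2(k'-|N|)-1-|P|})=O(nd^{2k'-4})$. There are $O(1)$ terms. ∎

### A.5 Lemma 1 and Proof of Theorem 3

**Lemma 1.** *The error of a plain or sketch estimator is a sum of $O(1)$ centered terms. Each term has an associated connected pattern $J$ on $j$ vertices and a pinned set $P$ with $|P|\ge2$. Its second moment is*

$$O\big(d^{2(k_0-j)}\|t_J^P\|_2^2\big)=O\big(nd^{2k_0-1-|P|}\big).\tag{6}$$

*Proof.* We expand every replaced factor into its exact value and some *random factors*. Each random factor modifies the pattern.

**A noisy edge.** Here $\hat R^e=R+X^e$. Choosing $X^e$ deletes $e$ and pins its two ends.

**A closed vertex $w$ of degree $r$.** In the expansion of $S_w$, choose the set $N\subseteq[r]$ of indices that contribute a noise $Z$. Every other index contributes a node. Partition these other indices into classes $B_1,\dots,B_b$ according to which nodes coincide.

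The choice $N=\emptyset$, $b=1$ gives the exact value, because the $r$ signs at a node have product $1$. Every other choice gives, for distinct nodes $y_1,\dots,y_b$, the random factor

$$\xi=\sum_{\beta=1}^m\ \prod_{a\in N}Z^a_{x_a\beta}\ \prod_{i=1}^b\Big(\mathbf 1[h(y_i)=\beta]\prod_{a\in B_i}\zeta^a_{y_i}\Big).$$

Its coefficient is $\prod_i\prod_{a\in B_i}R_{x_ay_i}$. In the pattern, $w$ is thus replaced by $b$ new vertices, and the $i$-th is joined by $R$-edges to the neighbors indexed by $B_i$. We pin the new vertices and the neighbors indexed by $N$. Since $r\ge2$, this pins $|N|+b\ge2$ vertices.

Each $B_i$ is a nonempty proper subset of $[r]$, so its sign product is a uniform sign. Hence $\xi$ is centered. Two instances of $\xi$ are uncorrelated unless they have the same $(x_a)_{a\in N}$ and the same set $\{y_1,\dots,y_b\}$. Moreover,

$$\mathbb E[\xi^2]=(2/\varepsilon_1^2)^{|N|}m^{1-b}=O(d^{2(1-b)}).$$

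**Combining the factors.** An error term makes one choice for each replaced factor, and at least one choice is random. Let $J$ be the modified pattern, and let $P$ be the union of the pinned sets. The term equals $\sum_\psi t_J^P(\psi)\,\Xi(\psi)$, where $\Xi(\psi)$ is the product of the random factors. We set $\Xi(\psi)=0$ if $\psi$ violates a distinctness condition.

Different factors use independent randomness. Thus $\Xi(\psi)$ is centered and is correlated with $\Xi(\psi')$ for only $O(1)$ maps $\psi'$. Also $\mathbb E[\Xi(\psi)^2]=O(d^{2(k_0-j)})$, because $j-k_0$ is the sum of $b-1$ over the replaced vertices. This gives the first bound in (6).

For a plain estimator, $J$ is connected by the definition of a plain set. For a sketch estimator, all edges at $o$ survive. An outer vertex that is not closed keeps a $W$-edge to a neighbor of $o$, and every new vertex and every unreplaced closed vertex has an edge to such a neighbor. So $J$ is again connected. Proposition 1(2) now gives the second bound. ∎

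Theorem 3 follows because $|P|\ge2$. If $C$ is a star centered at $o$, no factor is replaced. ∎

### A.6 Proof of Theorem 4

There are $O(1)$ sets $F$, so it suffices to treat each separately.

**Two disjoint edges.** The error is $\langle T(R)-K,X^e\rangle$. Since $K$ is independent of $X^e$, it is centered and has variance $O(\mathbb E\|T(R)-K\|_2^2)$.

The pattern $C-e$ is connected. Every bridge of $C-e$ separates $p$ from $q$, since otherwise it would be a bridge of $C$. Hence every component of $C-e-f$ contains $p$ or $q$.

The entry $T(M)_{xy}$ is a linear form in $M$. By Proposition 1(1), its coefficients have absolute sum at most $D^{k_0-2}$. Each coefficient is at most $D^{k_0-4}$ in absolute value, because $e$ and $f$ have four distinct ends. Their squares therefore sum to at most $D^{2k_0-6}$.

By (2), with probability at least $1-2n^{-2}$, every entry of $T(\hat A'-W)$ is within $\theta$ of the corresponding entry of $T(R)$. On this event, (1) gives

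$$\|T(R)-K\|_2^2\le2\theta\|T(R)\|_1\le2\theta nD^{k_0-1}=O\big(nd^{2k_0-4}\sqrt{\log n}\big).$$

All entries of $T(R)$ and $K$ are always $O(d^{k_0-2})$. The complementary event thus contributes $O(d^{2k_0-4})$ to the expectation.

**At least three edges.** By (6), terms with $|P|\ge3$ have second moment $O(nd^{2k_0-4})$. For a term with $P=\{p,q\}$, we verify the hypotheses of Theorem 1. The first bound in (6) then gives $O(\gamma nd^{2k_0-3})$.

Every random factor of such a term pins exactly $p$ and $q$. A new vertex is pinned only by the factor that creates it. There are therefore three possibilities.

- **(a)** $J$ is $C$ with the edge $pq$ deleted. This comes from a single noisy edge, or from a single closed vertex with $(|N|,b)=(1,1)$.
- **(b)** $J$ is $C$ with one vertex split into $p$ and $q$. This comes from $(|N|,b)=(0,2)$.
- **(c)** $J$ is $C$ with one or more closed vertices deleted, each having exactly the neighbors $p$ and $q$. The edge $pq$ may also be deleted. This comes from $(|N|,b)=(2,0)$.

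In each case, $C$ is recovered by identifying $p$ with $q$ or by adding paths between them. A bridge of $J$ that does not separate $p$ from $q$ would thus be a bridge of $C$. So every bridge of $J$ separates $p$ from $q$.

In cases (a) and (b), at least $|F|-1\ge2$ edges of $J$ carry $R$.

Case (c) occurs only for the sketch estimator, so $F$ is not plain. Both $p$ and $q$ are adjacent to $o$. Suppose that $J$ has at most one $R$-edge. Choose $v\in\{p,q\}$ so that, if this edge is $op$ or $oq$, it contains $v$.

Consider the subgraph formed by the edges outside $F$ and the edges at $v$. It contains all of $J$, except possibly one edge off the path $p,o,q$. That edge does not separate $p$ from $q$, so it is not a bridge of $J$. The subgraph also joins every deleted vertex to $v$. It is therefore connected and spanning, which makes $F$ plain. This contradiction shows that $J$ has at least two $R$-edges. ∎

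### A.7 Proof of Theorem 5

Each first-round report is either randomized response or a Laplace release of $\ell_1$ sensitivity one. The first round therefore uses budget $\varepsilon/2$.

Fix all first-round data, and put $\Lambda_w=\max\{1,\max_x|S_w(x)|/d\}$. Flipping one bit of $\mathbf a$ changes $\mathrm{cut}_u(\mathbf a)$ in at most two positions. For both lists, the user's residual row has at most $D$ nonzero entries, each equal to $\pm1$.

In a plain or sketch share, a term can change only if it sends a neighbor of the root to one of these two positions. Pin the root and that neighbor. Let $i$ be the number of vertices replaced by sketches, with $i=0$ for a plain estimator. The other $k_0-i$ vertices are connected by $W$-edges and edges at the root. As in Proposition 1, each list then has at most $D^{k_0-i-2}$ nonzero terms.

Each noisy entry is $O(1)$, and each sketch factor is at most $d\Lambda_w$ in absolute value. The share therefore changes by $O(d^{k_0-2}\prod_w\Lambda_w)$. The share of $\langle K,R\rangle$ changes by $O(d^{k_0-2})$.

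Consequently, for a sufficiently large constant $c_0=c_0(H,\varepsilon)$, the sensitivity of $U_u\circ\mathrm{cut}_u$ is at most

$$\Delta=c_0\sum_{H':\,k_0\ge2}\Theta^s\,d^{k_0-2}\prod_{w\text{ outer}}\Lambda_w.\tag{7}$$

The sum runs over the quotients, each with its own $\Theta$, $s$, $k_0$ and sketches. This quantity is public, and its derivation did not use the degrees of $G$. The second round thus uses budget $\varepsilon/2$, and composition completes the proof. ∎

### A.8 Proof of Theorem 6

The error has three centered parts: the noise in the degrees, the error of the core estimators, and the second-round noise. Hence the output is unbiased. We bound the second moment of each part.

**Noisy degrees.** By Proposition 2, these contribute $O(nd^{2k-4})$.

**Core estimators.** Laplace tails give $\mathbb E[\Theta^{2s}]=O((d\log n)^{2s})$. The noisy degrees are independent of $W$ and of all other reports.

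If $H$ is a tree, its core is evaluated exactly. Otherwise, Theorems 2 and 4 bound its contribution by $O(nd^{2k-4}\log^{2s+2}n)$. By Theorem 3, a quotient with $k'\le k-1$ vertices contributes $O(nd^{2k'-3}\log^{2s}n)=O(nd^{2k-5}\log^{2s}n)$.

**Second-round noise.** This contributes $O(n\,\mathbb E[\Delta^2])$. Fix $W$, an outer vertex $w$ of degree $r$, and $\tau\ge\log n$. With a large enough constant $c_1$, the following three events hold together with probability $1-O(e^{-\tau})$.

1. Every $|Z^a_{u\beta}|$ is at most $c_1\tau$. This is a union bound over $rnm\le rn^3$ variables.
2. No bucket contains more than $c_1\tau$ nodes from the support of one row of $R$. For a given row and bucket, the probability of at least $i$ such nodes is at most $\binom Di m^{-i}\le2^i/i!=O(e^{-i})$.
3. For every tuple $(x_1,\dots,x_r)$, the buckets that miss the supports of all $r$ rows contribute at most $c_1\sqrt{m\tau}\,(\max|Z|)^r$ to $|S_w|$. Indeed, given $h$ and all the values $|Z|$, their contributions have independent uniform signs. Apply Hoeffding's inequality and a union bound over the $n^r$ tuples.

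For each tuple, at most $rD$ buckets remain, and each contributes at most $(2c_1\tau)^r$. Since $m=d^2$, we get $\Lambda_w=O(\tau^{r+1/2})$. Integrating the tail gives $\mathbb E[\Lambda_w^2\mid W]=O(\log^{2r+1}n)$.

Given $W$, the variables $\Lambda_w$ and $\Theta$ are independent. Put $\kappa=\sum_{w\text{ outer}}(2\deg w+1)$. By (7), each quotient contributes $O(nd^{2k'-4}\log^{2s+\kappa}n)$ to $n\,\mathbb E[\Delta^2]$.

**Total.** Outer vertices are pairwise nonadjacent. A core with $\ell_0\ge1$ edges therefore has $\max\{2,\kappa\}\le3\ell_0$. Since $s+\ell_0\le\ell$, every logarithmic exponent above is at most $3\ell$.

The quadrangle has $s=0$ and a single outer vertex, of degree two, so $\kappa=5$. Its other quotients are stars with one-vertex cores. This gives $O(nd^4\log^5n)$. ∎

### A.9 Proof of Theorem 7

Put $b=\lfloor d/2\rfloor\ge k$. Form $\lfloor n/(2b)\rfloor$ groups of $2b$ nodes, and leave the remaining nodes isolated. All edges below lie inside groups, so the maximum degree is at most $d$.

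**Part 1.** Make each group a clique and fix a perfect matching in it. Keep each matching edge according to an independent fair bit. There are $\Omega(n)$ bits.

The likelihood of a transcript is a product over users, and each user's list depends on at most one bit. Given the transcript, the bits are therefore independent. Each has odds in $[e^{-2\varepsilon},e^{2\varepsilon}]$, and hence variance $\Omega(1)$.

Whatever the other bits are, switching one bit on creates at least $\binom{b-1}{k-2}=\Omega(d^{k-2})$ copies of $H$. To see this, complete its edge to a $k$-clique using one node from each of $k-2$ other matched pairs.

By Bessel's inequality for the centered bits, the conditional variance of $f^H(G)$ is $\Omega(nd^{2k-4})$. This bounds the average MSE of any estimator from below.

**Part 2.** Split each group into two halves $I$ and $I'$. Make $I'$ a clique, and put a uniformly random graph on $I$. Let $G_0$ be the union of these random graphs. Each node $x$ in a half $I$ has a bit $q_x$. It is joined to all of $I'$ if $q_x=1$, and to none of $I'$ otherwise. Call the resulting graph $G(q)$.

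Run the randomizer of each such $x$ twice, once for each value of $q_x$. The lists of the other users do not depend on $G_0$, so their reports can be simulated for every $q$. Selecting the appropriate reports defines a random function $q\mapsto\hat f(q)$. Each of its values is distributed as the algorithm's output on $G(q)$. The whole function is $4\varepsilon$-differentially private with respect to one edge of $G_0$.

For $x\ne y$ in the same half $I$, let $c_{xy}$ and $\hat c_{xy}$ be the Fourier coefficients of $f^H(G(q))$ and $\hat f(q)$ at the character $(-1)^{q_x+q_y}$. By Parseval's identity, the worst-case MSE is at least

$$\sum_{\{x,y\}}\mathbb E\big[(\hat c_{xy}-c_{xy})^2\big].$$

Set $q_x=q_y=1$ and average over the other bits. Then $4c_{xy}$ is the average number of copies of $H$ that use both an edge from $x$ to $I'$ and an edge from $y$ to $I'$.

Since $H$ is not a star, it has an edge whose ends both have degree at least two. Map these ends to $x$ and $y$, and the other vertices into $I'$. This shows that adding $xy$ to $G_0$ raises $c_{xy}$ by at least $\delta_0=\frac14\binom b{k-2}$.

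The laws of $\hat c_{xy}$ with and without this edge are within a factor $e^{4\varepsilon}$ of each other. The two mean squared errors therefore sum to at least $e^{-4\varepsilon}\delta_0^2/2=\Omega(d^{2k-4})$. Averaging over $G_0$ and summing over the $\Omega(nd)$ pairs gives $\Omega(nd^{2k-3})$. ∎
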